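\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\al\alpha
\let\de\delta
\let\ep\varepsilon
\let\le\leqslant
\let\ge\geqslant
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\PP}{\mathcal P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the $mm$-entropy estimates for a stable L\'evy process of index $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khamzin and Lifshits showed that, for $0<\al<1$ and a fixed uncovered mass $\de\in(0,1)$, the $mm$-entropy of a non-degenerate $\al$-stable L\'evy process in Skorokhod space has order $\ep^{-\al}|\ln\ep|$ as $\ep\to0$. We give a short elementary proof, with explicit constants that do not depend on $\de$. The upper bound follows from two deterministic lemmas and Chebyshev's inequality, and the lower bound from a Poisson tail estimate.
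\end{abstract}

\section{Introduction}

\subsection{$mm$-entropy: definition and earlier work}

Metric entropy measures the size of a set by the logarithm of the number of small balls needed to cover it \cite{KT}. If the space carries a probability measure, one may agree to leave a set of small measure uncovered. For a metric space $(\mathcal X,\rho)$ with a Borel probability measure $P$, let $N^{mm}(\ep,\de)$ be the least number of closed balls of radius $\ep$ whose union has measure at least $1-\de$. The \emph{$mm$-entropy} of $(\mathcal X,\rho,P)$ is
\[
   H^{mm}(\ep,\de):=\ln N^{mm}(\ep,\de).
\]

This quantity goes back to C.~Shannon \cite[Appendix 7]{Shannon}. A related $(\ep,\de)$-entropy was studied by E.~Posner, E.~Rodemich and H.~Rumsey \cite{PRR}. For Gaussian measures on Banach spaces, A.M.~Vershik and M.A.~Lifshits \cite{VL} connected $mm$-entropy with small ball probabilities. The neighbouring problem of coding L\'evy and jump processes under integral distortions was treated by F.~Aurzada and S.~Dereich \cite{AD}, and by them together with M.~Scheutzow and C.~Vormoor \cite{ADSV}.

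Recently V.O.~Khamzin and M.A.~Lifshits \cite{KL} found the order of $mm$-entropy for stable L\'evy processes of index $\al<1$ in Skorokhod space. The purpose of this note is to give a simpler proof of their theorem.

\subsection{The process and the space}

Let $\D$ be the space of real functions on $[0,1]$ that are right continuous and have left limits. For $x\in\D$ and $0<s\le1$ we write $\Delta x(s):=x(s)-x(s-)$, and $\|\cdot\|_\infty$ stands for the uniform norm. We equip $\D$ with Skorokhod's $J$-metric \cite[Section 14]{Bil},
\[
   \rho(x,y):=\inf_\theta\,\max\big\{\|x-y\circ\theta\|_\infty,\ \|\theta-\mathrm{id}\|_\infty\big\},
\]
where $\theta$ runs over the increasing homeomorphisms of $[0,1]$.

An $\al$-stable L\'evy process with $0<\al<1$ can be written as
\begin{equation}\label{X}
   X(t)=at+Z(t),\qquad Z(t)=\sum_{0<s\le t}\Delta X(s),\qquad 0\le t\le1.
\end{equation}
Here $a\in\R$, the series converges absolutely with probability one, and the points $(s,\Delta X(s))$ with $\Delta X(s)\ne0$ form a Poisson process of intensity $ds\,\nu(du)$, where
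\[
   \nu(du)=\big(d_1\mathbf 1_{\{u>0\}}+d_2\mathbf 1_{\{u<0\}}\big)\,|u|^{-1-\al}\,du,\qquad d_1,d_2\ge0.
\]
The mean number of jumps exceeding $r>0$ in absolute value is
\[
   G(r):=\nu\{u:|u|>r\}=c\,r^{-\al},\qquad c:=(d_1+d_2)/\al.
\]
From now on $H^{mm}$ refers to $(\D,\rho,\PP)$, where $\PP$ is the law of $X$.

Both bounds will use the following standard fact. Let $f:\R\to[0,1]$ be a Borel function with $f(0)=0$ and $m:=\int f\,d\nu\in(0,\infty)$. By Campbell's formulas \cite[Section 3.2]{King}, the sum of $f(\Delta X(s))$ over $s\in(0,1]$ has mean $m$ and variance $\int f^2d\nu\le m$. Chebyshev's inequality therefore gives
\begin{equation}\label{cheb}
   \prob\Big(\frac m2<\sum_{0<s\le1}f(\Delta X(s))<2m\Big)\ge1-\frac4m .
\end{equation}

\subsection{The main result}

\begin{theorem}\label{main}
Let $0<\al<1$, $a\in\R$ and $d_1+d_2>0$. Put
\[
   B_-:=\frac{(1-\al)\,c}{18},\qquad B_+:=\frac{6\,(3+|a|)\,c}{1-\al}.
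\]
Then for every $\de\in(0,1)$ there is $\ep_0>0$ such that
\[
   B_-\,\ep^{-\al}\,|\ln\ep|\le H^{mm}(\ep,\de)\le B_+\,\ep^{-\al}\,|\ln\ep|,\qquad 0<\ep<\ep_0.
\]
\end{theorem}

This is Theorem 1.1 of \cite{KL}, with constants that are explicit and independent of $\de$. The conditions $d_1+d_2>0$ and $\de<1$ are implicit there: if either fails, a single ball suffices.

The main simplification concerns the upper bound. In \cite{KL} the large and the small jumps are approximated separately. The small ones require self-similarity, a sequence of stopping times, the law of large numbers, and a maximal inequality that keeps these times apart. The two approximations are then combined through an estimate for the $J$-distance between sums.

We treat all jumps together, by means of two observations. First, if every jump of $Z$ is replaced by the minimum of its absolute value and $\ep$, the result is a non-decreasing function whose levels cut $[0,1]$ into $O(\ep^{-\al})$ intervals on which $Z$ is almost constant. Second, it is enough to group the paths into classes of small diameter and to compare two paths of the same class. The cutting times are never moved to a grid, so it does not matter how close together they are.

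These ingredients have precedents. Jumps shortened to a fixed size were used by A.~Barker \cite{Barker} to study the covering numbers of the range of a subordinator. Paths are coded by the times and heights of steps in \cite{AD,ADSV}. Coverings by sets of small diameter are classical \cite{KT}, as are piecewise linear time changes \cite{Bil}, which also appear in \cite{KL}. For the lower bound we keep the idea of \cite{KL} that each large jump of the center of a ball forces a nearby jump of every path in the ball. A Poisson tail estimate replaces their conditioning on the number of jumps, and one jump count replaces their three. No result of the works just mentioned is needed in the proof, apart from the fact that $\rho$ is a metric.

Section \ref{s:lower} contains the lower bound. Section \ref{s:upper} deduces the upper bound from two deterministic lemmas, which are proved in Section \ref{s:proofs}. Section \ref{s:further} comments on the scope of the method. Throughout, $\de\in(0,1)$ is fixed, limits are taken as $\ep\to0$, and $\lfloor\cdot\rfloor$, $\lceil\cdot\rceil$ denote rounding down and up.

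\section{The lower bound}\label{s:lower}

We first show that a ball around a function with many large jumps has small measure.

\begin{lemma}\label{l:ball}
Let $\ep>0$ and let $k\ge1$ be an integer. If $x\in\D$ has at least $k$ jumps exceeding $3\ep$ in absolute value, then
\[
   \prob\big(\rho(x,X)<\ep\big)\le\big(2e\,\ep\,G(\ep)\big)^k.
\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_k$ be the times of $k$ such jumps, and let $U$ be the part of $(0,1]$ covered by the intervals $(t_i-\ep,t_i+\ep)$. The number $\xi$ of times $s\in U$ with $|\Delta X(s)|>\ep$ is a Poisson variable with mean $\lambda\le2k\ep\,G(\ep)$.

If $\rho(x,X)<\ep$, there is a time change $\theta$ with $\|x-X\circ\theta\|_\infty<\ep$ and $\|\theta-\mathrm{id}\|_\infty<\ep$. The $k$ points $\theta(t_i)$ are distinct, lie in $U$, and satisfy
\[
   |\Delta X(\theta(t_i))|\ge|\Delta x(t_i)|-2\ep>\ep .
\]
Hence $\xi\ge k$. Since $(k+j)!\ge k!\,j!$ and $k!\ge(k/e)^k$,
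\[
   \prob(\xi\ge k)=e^{-\lambda}\sum_{j\ge0}\frac{\lambda^{k+j}}{(k+j)!}
   \le\frac{\lambda^k}{k!}\le\big(2e\,\ep\,G(\ep)\big)^k. \qedhere
\]
\end{proof}

Put $k:=\lceil G(3\ep)/2\rceil$, and let $T$ be the set of functions in $\D$ having at least $k$ jumps that exceed $3\ep$ in absolute value. Inequality \eqref{cheb} with $f(u)=\mathbf 1_{\{|u|>3\ep\}}$ shows that $\prob(X\in T)\to1$.

Consider $N$ closed balls of radius $\ep/3$ whose union has measure at least $1-\de$. For small $\ep$, those balls that meet $T$ cover measure at least
\[
   \prob(X\in T)-\de\ge(1-\de)/2 .
\]
A ball containing a point $x\in T$ lies in $\{y:\rho(x,y)<\ep\}$, so by Lemma \ref{l:ball} its measure is at most $(2ec\,\ep^{1-\al})^k$. Thus $N\,(2ec\,\ep^{1-\al})^k\ge(1-\de)/2$. Taking logarithms, we obtain
\[
   H^{mm}(\ep/3,\de)\ge(1+o(1))\,\frac{1-\al}2\,G(3\ep)\,|\ln\ep|.
\]
We replace $\ep$ by $3\ep$ and note that $G(9\ep)=9^{-\al}c\,\ep^{-\al}$ and $9^{-\al}>1/9$. This proves the lower bound of Theorem \ref{main}.

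\section{The upper bound}\label{s:upper}

Let $\ep>0$ and let $n\ge1$ be an integer. We call $z\in\D$ \emph{$(n,\ep)$-flat} if there is a partition $0=t_0<t_1<\dots<t_n=1$ such that
\begin{equation}\label{flat}
   |z(t)-z(t_i)|<\ep\qquad\text{for } t_i\le t<t_{i+1},\quad 0\le i<n.
\end{equation}
The first lemma gives a sufficient condition for flatness, and the second counts flat functions.

\begin{lemma}\label{l:flat}
Let $z\in\D$ satisfy $z(t)=\sum_{0<s\le t}\Delta z(s)$ for all $t$, the series being absolutely convergent. If
\[
   \sum_{0<s\le1}\min\{1,|\Delta z(s)|/\ep\}<n,
\]
then $z$ is $(n,\ep)$-flat.
\end{lemma}

\begin{lemma}\label{l:count}
Let $0<\ep\le1$. Let $A$ be the set of functions $t\mapsto at+z(t)$, where $z$ is $(n,\ep)$-flat, $z(0)=0$ and $\|z\|_\infty\le1/\ep$. Then $A$ can be covered by at most $(2/\ep)^{3n}$ closed $\rho$-balls of radius $(3+|a|)\ep$.
\end{lemma}

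To deduce the upper bound, take $f(u)=\min\{1,|u|/\ep\}$. By Fubini's theorem,
\begin{equation}\label{m}
   m=\int f\,d\nu=\frac1\ep\int_0^\ep G(r)\,dr=\frac{c\,\ep^{-\al}}{1-\al}.
\end{equation}
Put $n:=\lceil2m\rceil$. By \eqref{cheb} and Lemma \ref{l:flat}, the path $Z$ is $(n,\ep)$-flat outside an event of probability at most $4/m\to0$. Also $\prob(\|Z\|_\infty>1/\ep)\to0$, because $\|Z\|_\infty$ is almost surely finite. Hence, for small $\ep$, the balls of Lemma \ref{l:count} contain $X$ with probability at least $1-\de$, and
\[
   H^{mm}\big((3+|a|)\ep,\de\big)\le3n\ln\frac2\ep=(1+o(1))\,\frac{6c}{1-\al}\,\ep^{-\al}\,|\ln\ep|.
\]
We replace $\ep$ by $\ep/(3+|a|)$ and note that $(3+|a|)^\al<3+|a|$. This proves the upper bound of Theorem \ref{main}.

\section{Proofs of the covering lemmas}\label{s:proofs}

\subsection{Proof of Lemma \ref{l:flat}}

The function
\[
   v(t):=\sum_{0<s\le t}\min\{1,|\Delta z(s)|/\ep\}
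\]
is non-decreasing and right continuous. So is $\lfloor v\rfloor$, which takes values in $\{0,\dots,n-1\}$ and therefore has at most $n-1$ jumps. Choose a partition $0=t_0<\dots<t_n=1$ that includes all the jump times of $\lfloor v\rfloor$, adding arbitrary points if necessary. Then $\lfloor v\rfloor$ is constant on each interval $[t_i,t_{i+1})$.

For $t$ in this interval we have $v(t)-v(t_i)<1$. Every term of the sum defining $v(t)-v(t_i)$ is thus less than $1$, and so equals $|\Delta z(s)|/\ep$. Consequently,
\[
   |z(t)-z(t_i)|\le\sum_{t_i<s\le t}|\Delta z(s)|=\ep\,\big(v(t)-v(t_i)\big)<\ep. \eqno\square
\]

\subsection{Proof of Lemma \ref{l:count}}

For each $x\in A$, $x(t)=at+z(t)$, fix a partition satisfying \eqref{flat} and give $x$ the label
\[
   \big(\lfloor t_i/\ep\rfloor,\ \lfloor z(t_i)/\ep\rfloor\big)_{1\le i\le n}.
\]
In each pair, the first entry has at most $\ep^{-1}+1\le2\ep^{-1}$ possible values, and the second at most $2\ep^{-2}+2\le4\ep^{-2}$. So there are at most $(2/\ep)^{3n}$ labels.

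Suppose that $x'\in A$, with $x'(t)=at+z'(t)$ and partition $(t_i')$, has the same label as $x$. Then
\[
   |t_i-t_i'|<\ep,\qquad|z(t_i)-z'(t_i')|<\ep,\qquad0\le i\le n,
\]
the case $i=0$ being trivial. Let $\theta$ send each $t_i$ to $t_i'$ and be linear in between. It is an increasing homeomorphism of $[0,1]$ with $\|\theta-\mathrm{id}\|_\infty<\ep$. If $t\in[t_i,t_{i+1})$, then $\theta(t)\in[t_i',t_{i+1}')$, and \eqref{flat} gives
\[
   |z(t)-z'(\theta(t))|\le|z(t)-z(t_i)|+|z(t_i)-z'(t_i')|+|z'(t_i')-z'(\theta(t))|<3\ep .
\]
The same bound holds at $t=t_n=1$. The linear parts differ by $|at-a\theta(t)|\le|a|\ep$, and therefore $\rho(x,x')\le(3+|a|)\ep$.

For every label that occurs, choose one function with that label. The balls of radius $(3+|a|)\ep$ centered at the chosen functions cover $A$. \hfill$\square$

\section{Further remarks}\label{s:further}

\subsection{Other L\'evy processes of bounded variation}

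The L\'evy measure entered the proof only through its tail $G$. Consider any L\'evy process of the form \eqref{X} such that $G(\ep)\to\infty$ and, for some $\al\in[0,1)$, $G(\lambda\ep)/G(\ep)\to\lambda^{-\al}$ for all $\lambda>0$. By standard properties of regularly varying functions, including Karamata's theorem \cite[Chapter 1]{BGT},
\[
   \ln\big(\ep\,G(\ep)\big)\sim(1-\al)\ln\ep,\qquad\frac1\ep\int_0^\ep G(r)\,dr\sim\frac{G(\ep)}{1-\al}.
\]
Using the first relation in Section \ref{s:lower} and the second in \eqref{m}, we find that Theorem \ref{main} holds for such a process with $G(\ep)$ in place of $c\,\ep^{-\al}$. For example, the gamma process has $G(\ep)\sim|\ln\ep|$, so its $mm$-entropy has order $|\ln\ep|^2$ for each fixed $\de\in(0,1)$.

\subsection{Stable processes of index $\al\ge1$}

Both halves of the argument need $\al<1$. For $1\le\al<2$ the factor $\ep\,G(\ep)$ in Lemma \ref{l:ball} does not tend to zero, and the integral in \eqref{m} diverges. The present proof therefore does not address the question, raised in \cite{KL}, of the order of $mm$-entropy in that range.

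\end{document}
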